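# Community Detection Lower Bounds for Embeddings Learned by Node2Vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node2vec draws negative samples with probability proportional to degree raised to a power $\alpha$, usually $\alpha=3/4$. In degree corrected block models, k-means on the learned embeddings is known to be consistent when $\alpha=1$, and simulations have suggested that this restriction is unnecessary. We show that it is necessary. For every $\alpha\ne1$ and every embedding dimension, there are two-community models in which the embeddings converge to functions of degree alone, although the communities are easily recovered from the graph. With separate center and context vectors we find the sharp threshold: communities of strength $\lambda$ need dimension $(1+o(1))\gamma^{-1}\log(1/|\lambda|)$, where $\gamma$ is an explicit ratio of elliptic integrals. For weak communities, k-means stays close to random guessing in all dimensions at once.

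## 1 Introduction

Node2vec (Grover and Leskovec, 2016) represents each vertex of a network by a vector. It pulls together vertices that are adjacent on a random walk. It pushes apart "negative" pairs, whose second vertex is drawn with probability proportional to $\deg^\alpha$.

Davison, Morgan and Ward (2023), hereafter DMW, proved that k-means on minimizers of the node2vec loss recovers the communities of a stochastic block model. The dimension they need is at most the number of communities. For the degree corrected model their theorem requires $\alpha=1$. They report simulations in which $\alpha$ has little effect, and they propose extending the theorem to all hyperparameters. Their last appendix suggests a route, which is to show that the limiting Gram matrix has finite rank when $\alpha\neq1$.

We show that this extension is false, and we determine what replaces it.

### 1.1 Summary of main results

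**Theorem 1 (Informal).** *Give each vertex a uniform label $z_i\in\{\pm1\}$ and a continuously distributed degree parameter $\theta_i$. Join $i$ and $j$ with probability $\rho_n\theta_i\theta_j(1+\lambda z_iz_j)$, and let $\alpha\ne1$. For each dimension $d$, if $|\lambda|$ is a small enough constant, the node2vec embeddings are asymptotically functions of $\theta_i$ alone. With separate center and context vectors, the communities first appear at $d\sim\gamma^{-1}\log(1/|\lambda|)$.*

When $\alpha\ne1$, the loss asks the embeddings to reproduce the kernel $-\log(\theta^{\alpha-1}+\theta'^{\alpha-1})$, which has infinite rank. Its singular directions compete with the community for the $d$ coordinates. The community receives a coordinate only when the error left in this kernel falls to about $|\lambda|$.

Our contributions are as follows.

1. No fixed dimension suffices, whether or not the center and context vectors are tied (Theorem 2).
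2. In the untied case we locate the required dimension up to an additive $O(\log\log(1/|\lambda|))$ (Theorem 3). Two communities can require order $\log n$ dimensions, whereas two dimensions suffice at $\alpha=1$.
3. Raising the dimension does not rescue k-means, and k-means can fail for arbitrarily strong communities. We also give an explicit condition under which it succeeds (Theorem 4).

Section 2 sets up the problem, Section 3 states the results and Section 4 discusses their scope. The proofs are in the supplement.

### 1.2 Related Works

Levy and Goldberg (2014) and Qiu et al. (2018) identify the minimizer of the negative sampling loss when its rank is unrestricted. Barot et al. (2021) and Zhang and Tang (2024) prove community recovery from factorizations of that matrix. Harker and Bhaskara (2024) study gradient descent on a softmax loss, and Kojaku et al. (2024) study detectability. Davison and Austern (2023), Davison (2022) and DMW analyze minimizers of the loss itself. We follow their strategy of passing to a population risk.

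Kojaku et al. (2021) observed that $\alpha=1$ cancels the degree bias of the walk, and Yang et al. (2020) study the choice of noise distribution. Seshadhri et al. (2020) and Stolman et al. (2022) give limitations of low-dimensional embeddings on sparse graphs with many triangles or small communities. Our examples have two large communities and may be dense. We know of no earlier inconsistency theorem or dimension lower bound for node2vec on these models.

We borrow several tools. Low-rank approximation of Cauchy kernels through Zolotarev numbers is classical, and we use the account of Beckermann and Townsend (2017). Uniform convergence through Grothendieck's inequality follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016). We also use a step of Frank and Wolfe (1956), the rank-increment test of Burer and Monteiro (2003), and the propagation of positivity for analytic kernels (see Donoghue, 1974).

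## 2 Framework

### 2.1 Probabilistic models for community detection

The labels $z_i$ are i.i.d. uniform on $\{\pm1\}$. Independently, $\theta_i=F^{-1}(t_i)$ with $t_i$ i.i.d. uniform on $[0,1]$. The law $F$ has mean one and is supported in $[\theta_-,\theta_+]\subset(0,\infty)$. Edges are conditionally independent, with

$$\mathbb P(a_{ij}=1\mid z,\theta)=\rho_n\theta_i\theta_j(1+\lambda z_iz_j),\qquad 0<|\lambda|\le\bar\lambda<1 .$$

This is the degree corrected planted partition model, with $\lambda=(\tilde p-\tilde q)/(\tilde p+\tilde q)$ in the notation of DMW. The error $L(\hat z,z)\le1/2$ is the fraction of misclassified vertices, minimized over a global sign.

### 2.2 Obtaining embeddings from node2vec

A walk of $k$ steps starts from a uniform directed edge. After moving from $v$ to $s$, it picks a neighbor $u$ of $s$ with weight $1/p$ if $u=v$, weight $1$ if $u$ is adjacent to $v$, and weight $1/q$ otherwise. Its edges form the set $\mathcal P$.

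Each of the $k+1$ vertices on the walk is paired with $l\ge1$ independent draws from the law proportional to $\deg^\alpha$, where $\alpha\in\mathbb R$. These pairs form the set $\mathcal N$. As in DMW, pairs are unordered. With $\sigma$ the sigmoid, $\ell=-\log\sigma$, and $\mathbb P_n$ denoting probability given the graph, the loss is

$$\mathcal L_n(U,V)=\sum_{i\ne j}\Big[\mathbb P_n(\{i,j\}\in\mathcal P)\,\ell(u_i\cdot v_j)+\mathbb P_n(\{i,j\}\in\mathcal N)\,\ell(-u_i\cdot v_j)\Big].$$

A *minimizer* minimizes $\mathcal L_n$ over $U,V\in\mathbb R^{n\times d}$ whose rows have norm at most $A$. In the *tied* case we also impose $U=V$. Put

$$\nu=\frac{l(k+1)}k,\qquad x=\frac{\theta^{\alpha-1}}{\mathbb E\theta^\alpha},\qquad \xi=\frac{x-1}{x+1}.$$

Let $[x_-,x_+]$ be the range of $x$ as $\theta$ ranges over $[\theta_-,\theta_+]$, and let $\xi_0=\max|\xi|<1$. As in DMW, the radius $A$ is a sufficiently large constant. We take

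$$A^2\ge1+\log\nu-3\log(1-\xi_0)-\log(1-\bar\lambda).$$

We assume throughout that

$$\delta=\delta_n:=\sqrt{\frac{\log n}{n\rho_n}}+n^{-1/4}+\rho_n\mathbf 1[q\ne1]\longrightarrow0 .$$

This covers DeepWalk whenever $\rho_n\gg\log n/n$, and every fixed $p,q$ if also $\rho_n\to0$. Constants $c,C>0$ may depend on $F$, $\bar\lambda$, $A$ and the sampling parameters. They do not depend on $n$, $d$ or $\lambda$. "With high probability" means with probability $1-o(1)$.

### 2.3 Using embeddings for community detection

Let $M=UV^T$. As in DMW, k-means is applied to the balanced factor of $M$, whose Gram matrix is $(MM^T)^{1/2}$. Up to rotation this factor is $U$ whenever $U^TU=V^TV$. By k-means we mean any exact optimizer with two clusters.

We also consider arbitrary estimators. Exact real coordinates could encode the whole graph in their trailing digits, so we add noise that vanishes with $n$:

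$$Y=[U,V]+\delta^{1/4}d^{-1/2}Z,$$

where $Z$ is an independent standard Gaussian $n\times2d$ matrix.

- Recovery is *possible* if some estimator based on $Y$ has $L\to0$ in probability.
- Recovery is *impossible* if every estimator based on $Y$ and $(\theta_i)$ has $L\to1/2$ in probability, however the minimizer is selected.

Finally, split $[0,1]$ into $m=\lceil n^{1/4}\rceil$ equal bins. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages over the vertices whose $t_i$ lie in the same bin. The quantity

$$\Delta(U,V)=\tfrac1n\big(\|U-\Pi U\|_F^2+\|V-\Pi V\|_F^2\big)$$

measures how far the embeddings are from being functions of the degree parameter.

## 3 Results

### 3.1 Asymptotic behavior of the embeddings

**Theorem 2.** *Let $\alpha\ne1$, let $F$ have no atoms, and fix $d\ge1$. In the tied case assume $A^2>C_0d$, where $C_0=(1+\nu)\log2/(\theta_-^2\min\{1,\nu x_-\})$. There are $\lambda_d,C_d>0$ such that the following holds whenever $|\lambda|\le\lambda_d$. With high probability every minimizer satisfies $\Delta(U,V)\le C_d\delta$, and recovery is impossible.*

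Here $\lambda_d$ does not depend on $n$. The signal-to-noise ratio $n\rho_n\lambda^2$ of the graph can therefore be of order $n$.

To state the threshold, let $\mathcal K(r)=\int_0^1[(1-s^2)(1-r^2s^2)]^{-1/2}ds$ and set

$$\gamma=\frac{2\pi\,\mathcal K(r)}{\mathcal K(\sqrt{1-r^2})},\qquad r=(\theta_-/\theta_+)^{|1-\alpha|}.$$

For example, $\alpha=3/4$ and $\theta_+/\theta_-=4$ give $\gamma=2\pi$. As $r\to0$, we have $\gamma\sim\pi^2/\log(4/r)$.

**Theorem 3.** *Consider the untied case with $\alpha\ne1$. Let $F$ have a density bounded below on $[\theta_-,\theta_+]$. Allow $d$ and $\lambda$ to depend on $n$, with $|\lambda|\ge\delta^{1/5}$.*

*(a) If $|\lambda|\le c\,d^{-11}e^{-\gamma d}$, then with high probability every minimizer satisfies $\Delta(U,V)\le C\delta/\lambda^2$, and recovery is impossible.*

*(b) There is a polynomial time estimator based on $Y$ with $L=O_p\big((e^{-2\gamma d}+\delta^{1/2})/\lambda^2\big)$.*

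*In particular, suppose $\lambda\to0$. Recovery is impossible if $\gamma d\le\log\frac1{|\lambda|}-12\log\log\frac1{|\lambda|}$, and it is possible if $\gamma d-\log\frac1{|\lambda|}\to\infty$.*

The leading constant depends on $F$ only through $\theta_+/\theta_-$. For DeepWalk on a dense graph with $\lambda=n^{-1/25}$, the threshold is $d\sim\log n/(25\gamma)$. At $\alpha=1$, the proof of part (b) shows that $d=2$ suffices.

### 3.2 Limits for k-means

**Theorem 4.** *Let $\alpha\ne1$, and let $\hat z$ be the output of k-means on a minimizer.*

*(a) Suppose $\theta$ is not constant. In both the tied and untied cases, with high probability and for all $d\ge2$,*

$$L(\hat z,z)\ge\tfrac12-C\big(|\lambda|^{2/3}+\delta^{1/3}\big).$$

*For the remaining parts take the untied case, fix $\lambda$, and put $\beta=\frac12\log\frac{1+|\lambda|}{1-|\lambda|}$.*

*(b) Suppose $\theta$ is uniform on $\{\theta_-,\theta_+\}$ and $d\ge3$. If $\frac12\log\cosh\big(\frac{1-\alpha}2\log\frac{\theta_+}{\theta_-}\big)>\beta$, then $L\to1/2$ in probability.*

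*(c) If $d\to\infty$ and $|1-\alpha|\,\mathrm{sd}(\log\theta)<\beta$, then $L\to0$ in probability.*

For any $\lambda$, the condition in (b) holds once $\theta_+/\theta_-$ is large enough. So $\alpha=1$ is the only exponent for which the guarantee of DMW can hold for all bounded degree distributions.

Part (c) suggests why simulations showed no effect. The degree law simulated by DMW has $\mathrm{sd}(\log\theta)<0.26$, and their exponents satisfy $|1-\alpha|\le2$. These values satisfy the inequality in (c) whenever $\tilde q/\tilde p\le1/3$.

## 4 Conclusion and Future Work

When $\alpha\neq1$, degree heterogeneity makes the dimension needed by node2vec depend on the strength of the communities, and it can defeat k-means altogether.

Our results concern global minimizers of the loss studied by DMW, and the treatment of negative pairs matters. The word2vec software uses ordered pairs, with the negative sample always in the context role. For untied vectors, the population target is then $\log(1+\lambda z_iz_j)-\log(\nu x_j)$. Its rank is at most two and its rows depend only on the community, so our obstruction does not apply to those center vectors. For tied vectors the two conventions give the same limiting loss, and Theorems 2 and 4(a) apply to both.

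We have not determined the growth rate of the required dimension in the tied case. Longer windows, and dense graphs with $q\ne1$, are also left open.

### References

- Barot, A., Bhamidi, S. and Dhara, S. (2021). Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.
- Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38. arXiv:1609.09494.
- Burer, S. and Monteiro, R. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95.
- Davison, A. (2022). Asymptotics of $\ell_2$ regularized network embeddings. *NeurIPS*.
- Davison, A. and Austern, M. (2023). Asymptotics of network embeddings learned via subsampling. *JMLR* 24.
- Davison, A., Morgan, S. C. and Ward, O. G. (2023). Community detection guarantees using embeddings learned by node2vec. arXiv:2310.17712.
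- Donoghue, W. (1974). *Monotone Matrix Functions and Analytic Continuation*. Springer.
- Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.
- Grover, A. and Leskovec, J. (2016). node2vec: Scalable feature learning for networks. *KDD*.
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.
- Harker, C. and Bhaskara, A. (2024). Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.
- Kojaku, S., Radicchi, F., Ahn, Y.-Y. and Fortunato, S. (2024). Network community detection via neural embeddings. *Nature Communications*. arXiv:2306.13400.
- Kojaku, S., Yoon, J., Constantino, I. and Ahn, Y.-Y. (2021). Residual2Vec: Debiasing graph embedding with random graphs. *NeurIPS*.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
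- Levy, O. and Goldberg, Y. (2014). Neural word embedding as implicit matrix factorization. *NeurIPS*.
- Qiu, J. et al. (2018). Network embedding as matrix factorization. *WSDM*.
- Seshadhri, C., Sharma, A., Stolman, A. and Goel, A. (2020). The impossibility of low rank representations for triangle-rich complex networks. *PNAS* 117.
- Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.
- Stolman, A., Levy, C., Seshadhri, C. and Sharma, A. (2022). Classic graph structural features outperform factorization-based graph embedding methods on community labeling. arXiv:2201.08481.
- Yang, Z. et al. (2020). Understanding negative sampling in graph representation learning. arXiv:2005.09863.
- Zhang, Y. and Tang, M. (2024). A theoretical analysis of DeepWalk and node2vec for exact recovery of community structures in stochastic blockmodels. *IEEE TPAMI* 46.

# Supplemental Materials

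## A Additional Notation

Let $\Omega=[0,1]\times\{\pm1\}\times[0,1]$ carry the uniform law. The first two coordinates of $\omega\in\Omega$ are $t$ and $z$, and $\theta=F^{-1}(t)$. Primes refer to a second, independent point.

A *kernel* is an element of $L^2(\Omega^2)$, also viewed as an operator. We write $\|\cdot\|$ for $L^2$ norms and $s_d(M)$ for the $d$th singular value. Null sets are ignored.

Let $\mathcal F_d$ consist of the kernels $u(\omega)\cdot v(\omega')$ with $u,v:\Omega\to\mathbb R^d$ and $|u|,|v|\le A$. In the tied case we require $u=v$. Set $\mathcal F_0=\{0\}$. With $b=\nu(x+x')/2$, define

$$R_\lambda(M)=\mathbb E\,\theta\theta'\big[(1+\lambda zz')\ell(M)+b\,\ell(-M)\big],\qquad e_d=\inf_{\mathcal F_d}R_0 .$$

Note that $\mathbb E\theta=\mathbb E\theta x=1$ and $\nu>1$. The integrand is convex and Lipschitz in $M$. Its second derivative is at most $C$ everywhere, and at least $c$ on $[-A^2,A^2]$. Its pointwise minimizer is

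$$M^*=K+\beta_0+\beta_1zz',\qquad K=-\log b,$$

where $\beta_0=\frac12\log(1-\lambda^2)$ and $\beta_1=\frac12\log\frac{1+\lambda}{1-\lambda}$. The gradient of $R_0$ at $M$ is $\theta\theta'[(1+b)\sigma(M)-1]$.

The *max norm* $\|M\|_{\max}$ is the infimum of $\sup|u|\,\sup|v|$ over factorizations of $M$ through a separable Hilbert space. It is a norm. In the untied case,

$$\operatorname{rank}M\le d\ \text{ and }\ \|M\|_{\max}<A^2\quad\Longrightarrow\quad M\in\mathcal F_d.\tag{S1}$$

To see this, take a factorization with $|u|,|v|\le A$ and project $u$ onto the closed span of the values of $v$. On that span the map $h\mapsto h\cdot v$ is injective, so the projected $u$ lies in a space of dimension at most $d$. Then project $v$ onto this space.

Since $b=\nu(1-\xi\xi')/((1-\xi)(1-\xi'))$, we have

$$K=-\log\nu+\sum_{j\ge1}\frac{(\xi\xi')^j-\xi^j-\xi'^j}{j}.\tag{S2}$$

Let $K_N$ be the truncation to $j\le N$, which has rank at most $N+1$. Then $\|K-K_N\|_{\max}\le C\xi_0^N$. By the choice of $A$, the max norms of $K$, $K_N$ and $M^*$ are at most $A^2-1$.

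Put $\tau_d=\min\{\|K-M\|:\operatorname{rank}M\le d\}$. Suppose $\alpha\ne1$ and $F$ has no atoms. The functions $\xi^j$ are then linearly independent, so the positive semidefinite kernel $\sum_j(\xi\xi')^j/j$ has infinite rank. It differs from $K$ by a kernel of rank at most two. Hence $\tau_d>0$ for all $d$, which answers the rank question of DMW in the negative.

## B Proof of Theorems 2 and 3

### B.1 Proof overview

Lemmas S1 and S2 replace $\mathcal L_n$ by $R_\lambda$. Lemma S3 shows that a near-minimizer ignores $z$ if its part depending on $t$ has $d$th singular value much larger than $|\lambda|$. Lemmas S4 and S5 bound this singular value from below.

### B.2 Replacing the sampling weights

**Lemma S1.** *With high probability, uniformly over $i\ne j$,*

$$\begin{aligned}n^2\,\mathbb P_n(\{i,j\}\in\mathcal P)&=(1+O(\delta))\,2k\,a_{ij}/\rho_n,\\ n^2\,\mathbb P_n(\{i,j\}\in\mathcal N)&=(1+O(\delta))\,2k\,\theta_i\theta_jb_{ij}.\end{aligned}$$

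*Proof.* By Bernstein's inequality, with high probability the following hold:

- $\deg(i)=(1+O(\delta))n\rho_n\theta_i$ for every $i$;
- $\sum_i\theta_i^\alpha=(1+O(\delta))n\mathbb E\theta^\alpha$, and likewise with $1$ in place of $\alpha$;
- any two vertices have $O(n\rho_n^2+\log n)$ common neighbors.

Let $w(v,u)$ be the weight of the step $v\to s\to u$. It is symmetric in $v$ and $u$. For each neighbor $v$ of $s$, the sum of $w(v,u)$ over the neighbors $u$ of $s$ is $(1+O(\delta))\deg(s)/q$. By symmetry, the transition matrix on directed edges has column sums $1+O(\delta)$.

Each of the $k$ edges of the walk is therefore uniform up to a factor $1+O(\delta)$. Each of its vertices equals $i$ with probability $(1+O(\delta))\theta_i/n$. This gives the stated formulas with probabilities replaced by the expected numbers of times the pair is sampled.

Given the past, any step or negative draw lands in $\{i,j\}$ with probability $O(1/(n\rho_n))$. So after the pair is first sampled, the expected number of repeats is $O(\delta)$. The probabilities and expectations thus agree up to a factor $1+O(\delta)$. ∎

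### B.3 Averaging over the adjacency matrix

With high probability, each of the $2m$ cells given by a bin and a label contains $(1+O(\delta))n/(2m)$ vertices. Define $\iota:\Omega\to[n]$ by using the third coordinate of $\omega$ to choose uniformly among the vertices in the cell of $(t,z)$. Then

$$\mathbb P(\iota=i)=\frac{1+O(\delta)}n,\qquad z_\iota=z,\qquad \mathbb E|\theta_\iota-\theta|\le C/m.$$

The last bound holds because $F^{-1}$ is monotone and bounded. The *lift* of $(U,V)$ is the pair of functions $(u_\iota,v_\iota)$, and we lift matrices in the same way. A feasible pair is an *$\epsilon$-minimizer* if its kernel has risk at most $\inf_{\mathcal F_d}R_\lambda+\epsilon$.

**Lemma S2.** *With high probability, for all $d$, the lift of every minimizer is a $C\delta$-minimizer.*

*Proof.* Consider the supremum over feasible $M=UV^T$, of any dimension, of

$$\Big|\sum_{i<j}\big(a_{ij}-\mathbb E[a_{ij}\mid z,\theta]\big)\ell(M_{ij})\Big|.$$

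Symmetrize with independent signs $\varepsilon_{ij}$. Apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz function $\ell-\ell(0)$, and then apply Grothendieck's inequality. The expected supremum is at most

$$C\,\mathbb E\max_{f,g\in\{\pm1\}^n}\sum_{i<j}\varepsilon_{ij}a_{ij}f_ig_j\le C\sqrt{n\cdot n^2\rho_n},$$

by the sub-Gaussian maximal inequality over $4^n$ terms. The sum over $i>j$ is treated identically.

After division by $n^2\rho_n$, this bound is $o(\delta)$. Markov's inequality, Lemma S1 and the properties of $\iota$ now show that, with high probability,

$$\big|\mathcal L_n(U,V)/(2k)-R_\lambda(u_\iota\cdot v_{\iota'})\big|\le C\delta$$

for all feasible $(U,V)$. The diagonal terms contribute $O(1/n)$.

Conversely, given feasible functions $u,v$, put $u_i=\mathbb E[u\mid\iota=i]$ and $v_i=\mathbb E[v\mid\iota=i]$. These vectors are feasible. Replacing $\theta$ by $\theta_\iota$ in the weights changes the risk by $O(\delta)$. With these weights, Jensen's inequality shows that the averaging does not increase the risk. Hence $\min\mathcal L_n/(2k)\le\inf_{\mathcal F_d}R_\lambda+C\delta$. ∎

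### B.4 Minimizers which ignore the communities

Write $\bar u=\mathbb E[u\mid t]$, $\bar v=\mathbb E[v\mid t]$ and $\bar M=\bar u\cdot\bar v\in\mathcal F_d$. For a lift, $\bar u$ and $\bar v$ are constant on bins. For large $n$ this gives

$$\Delta(U,V)\le2\big(\|u-\bar u\|^2+\|v-\bar v\|^2\big),\qquad n^{-2}\|(I-\Pi)UV^T\|_F^2\le2\|M-\bar M\|^2.\tag{S3}$$

**Lemma S3.** *Let $|\lambda|\le c$, and let $(u,v)$ be an $\epsilon$-minimizer with kernel $M$.*

*(a) We have $R_0(\bar M)-e_d+\|M-\bar M\|^2\le C(\epsilon+\lambda^2)$.*

*(b) If $s:=s_d(\bar M)>C|\lambda|$, then $\|u-\bar u\|^2+\|v-\bar v\|^2\le C\epsilon/s^2$.*

*Proof.* Decompose $M-\bar M$ into the orthogonal parts

$$M_{10}=(u-\bar u)\cdot\bar v,\qquad M_{01}=\bar u\cdot(v-\bar v),\qquad M_{11}=(u-\bar u)\cdot(v-\bar v).$$

Let $D=\|M-\bar M\|$. The gradient of $R_0$ at $\bar M$ depends only on $(t,t')$, so it is orthogonal to $M-\bar M$. Strong convexity gives $R_0(M)\ge R_0(\bar M)+cD^2$.

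Next, $R_\lambda(M)-R_0(M)=\lambda\,\mathbb E[\theta\theta'zz'\ell(M)]$. Expand $\ell$ about $\bar M$. The constant term vanishes, as do the linear terms in $M_{10}$ and $M_{01}$, because each contains an independent factor $z$ or $z'$ of mean zero. Thus

$$|R_\lambda(M)-R_0(M)|\le C|\lambda|(\|M_{11}\|+D^2).$$

For every feasible kernel $H$ we have $R_\lambda(\bar H)=R_0(\bar H)\le R_0(H)$. So $\inf_{\mathcal F_d}R_\lambda\le e_d$. For small $|\lambda|$ we conclude that

$$R_0(\bar M)-e_d+cD^2\le\epsilon+C|\lambda|\,\|M_{11}\|.\tag{S4}$$

Part (a) follows from $\|M_{11}\|\le D$.

For (b), let $\Sigma_u=\mathbb E\bar u\bar u^T$ and $\Sigma_v=\mathbb E\bar v\bar v^T$. Then $s$ is the least singular value of $\Sigma_u^{1/2}\Sigma_v^{1/2}$. Also $\|M_{10}\|=\|\Sigma_v^{1/2}(u-\bar u)\|$ and $\|M_{01}\|=\|\Sigma_u^{1/2}(v-\bar v)\|$. Therefore

$$\|M_{11}\|\le\|M_{10}\|\,\|M_{01}\|/s\le D^2/s.$$

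If $s>C|\lambda|$, the last term of (S4) is absorbed on the left, and $D^2\le C\epsilon$. Since $\Sigma_u,\Sigma_v\preceq A^2I$, both matrices have least eigenvalue at least $s^2/A^2$. The claim follows. ∎

### B.5 Every coordinate is used

**Lemma S4.** *Under the assumptions of Theorem 2, $e_d<e_{d-1}$.*

*Proof, untied case.* Let $M\in\mathcal F_{d-1}$ and let $G$ be the gradient of $R_0$ at $M$. Convexity gives

$$\langle G,K-M\rangle\le R_0(K)-R_0(M)\le-c\tau_{d-1}^2.$$

By (S2), $K$ is a countable convex combination of kernels in $\mathcal F_1$. One of them, say $H$, satisfies $\langle G,H-M\rangle\le-c\tau_{d-1}^2$.

Concatenating factors shows that $(1-\eta)M+\eta H\in\mathcal F_d$ for $\eta\in[0,1]$. Taking $\eta$ to be a small multiple of $\tau_{d-1}^2$ lowers the risk by at least $c\tau_{d-1}^4>0$, uniformly in $M$.

*Proof, tied case.* Suppose $e_d=e_{d-1}$. We reach a contradiction by extending the embedding to a fictitious vertex with $x=0$.

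*Step 1: a minimizer.* Weak $L^2$ convergence of bounded functions $u_j$ implies weak convergence of their kernels, and $R_0$ is weakly lower semicontinuous. So $e_{d-1}$ is attained by some $u$, with kernel $M$. By Jensen's inequality we may take $u$ to be a function of $x$.

Since $\ell(y)+\ell(-y)\ge|y|$ and $R_0(M)\le R_0(0)=(1+\nu)\log2$, we have $\mathbb E|M|\le C_0$. If $|u|=A$ almost everywhere, then

$$A^4/d\le\|M\|^2\le A^2\,\mathbb E|M|\le C_0A^2,$$

contrary to the assumption on $A$.

Let $\mu(B)=\mathbb E[\theta\mathbf 1(x\in B)]$, a probability measure without atoms. For some $\eta>0$, the set $T=\{x:|u(x)|\le A-\eta\}$ has $\mu(T)>0$.

*Step 2: optimality conditions.* Put $g(x,y)=(1+b(x,y))\,\sigma(u(x)\cdot u(y))-1$. Perturbing $u$ on $T$ gives

$$\int g(x,y)u(y)\,d\mu(y)=0\quad\text{for $\mu$-almost every }x\in T.\tag{S5}$$

Now append a coordinate $\sqrt\epsilon f$, where $f$ is bounded and supported on $T$. Because $e_d=e_{d-1}$, this cannot lower the risk. Letting $\epsilon\to0$ gives

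$$\iint g(x,y)f(x)f(y)\,d\mu(x)\,d\mu(y)\ge0.\tag{S6}$$

*Step 3: analytic extension.* Let $E$ be the smallest subspace containing almost all values of $u$. For real $x>-x_-$, the weight $b(x,y)$ is bounded below on the support of $\mu$. Hence

$$w\mapsto\int\big[\ell(w\cdot u(y))+b(x,y)\,\ell(-w\cdot u(y))\big]d\mu(y)$$

is coercive on $E$ and has positive definite Hessian. Its unique critical point $w(x)$ is real analytic in $x$, by the implicit function theorem. (If $E=\{0\}$, take $w=0$.) By (S5), $w=u$ almost everywhere on $T$.

Define $\tilde g$ as we defined $g$, with $w$ in place of $u$. By (S6) and continuity, $\tilde g$ is a positive semidefinite kernel on the support $T'$ of $\mu|_T$. This is an infinite compact set.

*Step 4: positivity propagates.* Choose a thin open rectangle $\mathcal D\supset[0,x_+]$, symmetric about the real axis, such that $\tilde g$ extends to a bounded holomorphic function on $\mathcal D^2$. Consider the Hilbert space of square integrable holomorphic functions on $\mathcal D$, with reproducing kernels $\kappa_x$.

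The integral operator $B$ with kernel $\tilde g(\zeta,\bar\zeta')$ is bounded on this space. It satisfies $\langle B\kappa_y,\kappa_x\rangle=\tilde g(x,y)$ for real $x,y$. By the identity theorem, the $\kappa_x$ with $x\in T'$ span a dense subspace. Thus $B\succeq0$, and so $\tilde g(0,0)\ge0$.

But $b(0,0)=0$, so $\tilde g(0,0)=\sigma(|w(0)|^2)-1<0$. This is the required contradiction. ∎

The next lemma is quantitative. It uses Lemmas S6 and S7, which are proved in Section D.

**Lemma S5.** *Under the assumptions of Theorem 3, there are $d_0$ and $c_1\in(0,1]$ with the following property. If $d\ge d_0$ and $M\in\mathcal F_d$ satisfies $R_0(M)\le e_d+c_1\tau_d^2/d^2$, then $s_d(M)\ge c_1\tau_d/d$.*

*Proof.* Put $\tau=\|M-K\|\ge\tau_d$ and $N=d^2$. By Lemma S6 and (S1), for large $d$ we have $e_d\le R_0(K)+Ce^{-2\gamma d}$. Strong convexity then gives $\tau\le Ce^{-\gamma d}$. Lemma S6 also gives $\|K-K_N\|\le\tau_d^2$ for large $d$.

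Let $G$ be the gradient of $R_0$ at $M$, and let $g$ be its operator norm. The gradient vanishes at $K$, so $g\le\|G\|\le C\tau$. Since $M-K_N$ has rank at most $3d^2$,

$$c\tau^2\le\langle G,M-K\rangle\le\sqrt3\,d\,g\,(\tau+\tau_d^2)+C\tau\tau_d^2.$$

Hence $g\ge c\tau/d$ for large $d$.

Suppose $s_d(M)\le\eta g$, where $\eta$ is a small constant. Remove the $d$th term of the singular value decomposition of $M$. Then subtract $2\eta g\,f\otimes h$, where $f,h$ are top singular vectors of $G$. The resulting kernel $M'$ has rank at most $d$, and $\|M'-M\|\le3\eta g$. By smoothness,

$$R_0(M')\le R_0(M)+\eta g^2-2\eta g^2+C\eta^2g^2\le R_0(M)-\eta g^2/2 .$$

We have $\|M'-K_N\|\le C\tau$, so Lemma S7 gives $M''\in\mathcal F_d$ with

$$e_d\le R_0(M'')\le R_0(M)-c\tau^2/d^2+C\tau^2/d^3.$$

For large $d$ and small $c_1$, this contradicts the hypothesis. Therefore $s_d(M)>\eta g\ge c_1\tau_d/d$. ∎

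### B.6 Completing the proofs

Throughout, $(u,v)$ is the lift of a minimizer and $M$ is its kernel.

*The bound on $\Delta$ in Theorem 2.* Let $\Gamma=e_{d-1}-e_d$, which is positive by Lemma S4. Let $h\in\mathbb R^d$ be a unit vector. Projecting $\bar u$ and $\bar v$ onto $h^\perp$ gives a kernel in $\mathcal F_{d-1}$ within distance $A\|\bar u\cdot h\|$ of $\bar M$. Lemmas S2 and S3(a) therefore give

$$\Gamma\le C(\delta+\lambda^2+\|\bar u\cdot h\|),$$

and the same holds for $\bar v$. For small $|\lambda|$ and large $n$, it follows that $\Sigma_u,\Sigma_v\succeq c\Gamma^2I$. Hence $s_d(\bar M)\ge c\Gamma^2$. Now apply Lemma S3(b) and (S3).

*The bound on $\Delta$ in Theorem 3(a).* The previous argument handles the finitely many $d<d_0$, after decreasing the constant in the theorem. Let $d\ge d_0$. Since $\delta\le\lambda^2$, Lemma S3(a) gives $R_0(\bar M)\le e_d+C\lambda^2$.

By Lemma S6, the assumption on $\lambda$ makes $|\lambda|$ at most a small multiple of $\tau_d/d$. Lemma S5 then gives $s_d(\bar M)\ge c_1\tau_d/d>C|\lambda|$. Again apply Lemma S3(b) and (S3).

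*Impossibility of recovery.* Let $\Delta_n$ denote the bound on $\Delta$ just obtained. In both theorems, $d=O(\log(1/\delta))$ and $d\Delta_n/\delta^{1/2}\to0$.

Let $X=[U,V]$, replaced by zero on the event that the bound fails. This changes the output of any estimator with probability $o(1)$. Given $(t_i)$, the projection $\Pi$ is fixed and has rank at most $m$. Apply the Gaussian channel capacity bound separately to $\Pi X$ and $(I-\Pi)X$. The conditional mutual information satisfies

$$\mathrm I(z;Y\mid t)\le md\log\Big(1+\frac{nA^2}{m\delta^{1/2}}\Big)+\frac{nd\,\Delta_n}{2\delta^{1/2}}=o(n).$$

If $z$ were independent of $(Y,t)$, Hoeffding's inequality would bound the probability of $\{L\le1/2-\eta\}$ by $2e^{-2\eta^2n}$. The data processing inequality for relative entropy therefore gives

$$\mathbb P(L\le\tfrac12-\eta)\,(2\eta^2n-\log2)\le \mathrm I(z;Y\mid t)+\log2.$$

So $L\to1/2$ in probability. This proves Theorem 2 and Theorem 3(a).

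*Theorem 3(b).* The claim is trivial for bounded $d$. For large $d$, add $\beta_0+\beta_1zz'$ to the approximation of $K$ of rank $d-2$ from Lemma S6. By (S1), the result lies in $\mathcal F_d$. Lemma S2 and strong convexity give $\|M-M^*\|^2\le C(e^{-2\gamma d}+\delta)$.

Let $\tilde M_{ij}$ be the inner product of the noisy versions of $u_i$ and $v_j$, clipped to $[-A^2,A^2]$. The properties of $\iota$ and the variance of the noise give

$$n^{-2}\sum_{i,j}(\tilde M_{ij}-M^*_{ij})^2=O_p(e^{-2\gamma d}+\delta^{1/2}).$$

The same bound holds for the differences between $e^{-\tilde M_{ij}}$ and

$$e^{-M^*_{ij}}=\frac{b_{ij}-\lambda b_{ij}z_iz_j}{1-\lambda^2}.$$

Center the rows and columns of both matrices. This operation contracts the Frobenius norm. It annihilates $(b_{ij})$, because $b$ is additive in $x_i$ and $x_j$. It changes the entries of $(b_{ij}z_iz_j)$ by $O_p(n^{-1/2})$, uniformly.

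The centered version of $(e^{-M^*_{ij}})$ thus has entries of size at least $c|\lambda|$ and sign $-\operatorname{sgn}(\lambda)z_iz_j$. In the centered version of $(e^{-\tilde M_{ij}})$, the fraction of wrong signs is $O_p((e^{-2\gamma d}+\delta^{1/2})/\lambda^2)$. Output the signs of a uniformly random column.

The final assertions of Theorem 3 follow by substitution. ∎

## C Proof of Theorem 4

In this section $\mathbb R^n$ has inner product $\langle f,g\rangle=\frac1n\sum_if_ig_i$. Matrices such as $M=UV^T$ act by $(Mf)_i=\frac1n\sum_jM_{ij}f_j$, and $\|M\|=\frac1n\|M\|_F$. Let $J$ be the projection onto constants.

Let $w_i$ be the rows of the balanced factor, and let $W$ be their Gram matrix. From $W^2=MM^T$ we get

$$\|QW\|=\|QM\|\ \text{ for every operator }Q,\qquad \|Wf\|_\infty\le A^2\|f\|,\qquad \operatorname{tr}W\le A^2.\tag{S7}$$

The last bound holds because $\operatorname{tr}W$ is the nuclear norm of $M$.

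To a partition $(S_1,S_2)$ associate the centered unit vector $f$ that is constant on each part and positive on $S_1$. Then k-means maximizes the between-cluster variance $\langle f,Wf\rangle$.

### C.1 Weak communities

We prove (a). We may assume that $|\lambda|$ and $\delta$ are small.

*Step 1: the rows of $M$ vary.* We show that $\|(I-J)M\|\ge c$.

In the untied case, consider kernels that depend only on $\omega'$. Among these, $R_0$ is minimized by $h_0=-\log(\nu(1+x')/2)$, which satisfies $\sup|h_0|<A^2$. The gradient at $h_0$ is $\theta\theta'\frac\nu2(x-1)\sigma(h_0)$, a nonzero bounded kernel of rank one. A small gradient step stays in $\mathcal F_2$ by (S1), so $e_2<R_0(h_0)$.

The lift of $JM$ depends only on $\omega'$, and the lift of $M$ has $R_0$-risk at most $e_2+C(\delta+|\lambda|)$. Hence

$$R_0(h_0)\le e_2+C\big(\delta+|\lambda|+\|(I-J)M\|\big),$$

which proves the claim in this case.

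In the tied case, $JMJ$ is a nonnegative constant and $\|M-JMJ\|\le2\|(I-J)M\|$. Since $\nu>1$, the best nonnegative constant is $0$. As $x$ is not constant, there is a bounded function $h$ with $\mathbb E\theta h=1$ and $\mathbb E\theta xh=0$. The gradient of $R_0$ at $0$ is $\theta\theta'(b-1)/2$, and its inner product with $h\otimes h$ is $-1/2$. Thus $e_1<R_0(0)$, and the same comparison applies.

*Step 2: the optimal clusters are large and separated.* Let $\Lambda$ be the top eigenvalue of $(I-J)W(I-J)$, with unit eigenvector $\phi$. By (S7) and Step 1,

$$c\le\|(I-J)W\|^2\le\Lambda\operatorname{tr}W\le A^2\Lambda .$$

Also $\|\phi\|_\infty\le2A^2/\Lambda$. Splitting the vertices by the sign of $\phi$ gives a vector $f$ with $\langle f,\phi\rangle\ge\|\phi\|_1\ge1/\|\phi\|_\infty$. So the optimal between-cluster variance is at least $c$.

Now let $f$ belong to an optimal partition, with cluster fractions $\pi_1,\pi_2$ and centers $\mu_1,\mu_2$. Then

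$$c\le\langle f,Wf\rangle\le A^2\|f\|_1=2A^2\sqrt{\pi_1\pi_2},\qquad |\mu_1-\mu_2|^2=\frac{\langle f,Wf\rangle}{\pi_1\pi_2}\ge c.$$

*Step 3: few points lie near the boundary.* Put $h_i=\frac12(|w_i-\mu_2|^2-|w_i-\mu_1|^2)$. By optimality, $h\ge0$ on $S_1$ and $h\le0$ on $S_2$.

Suppose that the points of $S_1$ with $h_i\le s$ form a fraction $\eta$ of all vertices, and move them to $S_2$. With the old centers, the k-means objective rises by at most $2s\eta$. Each moved point satisfies

$$(w_i-\mu_2)\cdot(\mu_1-\mu_2)\ge|\mu_1-\mu_2|^2/2.$$

Recentering the second cluster therefore lowers the objective by at least $\eta^2|\mu_1-\mu_2|^2/4$. Optimality forces $\eta\le Cs$. By symmetry, at most a fraction $Cs$ of the vertices have $|h_i|\le s$.

*Step 4: the partition is nearly a function of degree.* Up to an additive constant, $h=Wf/\sqrt{\pi_1\pi_2}$. Let $\zeta^2=\lambda^2+\delta$. By (S7), (S3) and Lemma S3(a),

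$$\|h-\Pi h\|\le C\|(I-\Pi)M\|\le C\zeta.$$

So $\hat z$ differs from the sign of $\Pi h$ on a fraction at most $Cs+C\zeta^2/s^2$ of the vertices. Take $s=\zeta^{2/3}$. Each bin contains a fraction $1/2+O(\delta)$ of each label, so every labeling that is constant on bins has error at least $1/2-C\delta$. This proves (a). ∎

### C.2 Strong communities

In case (b), $M^*$ has rank at most three and is feasible. In case (c), the kernel $K_{d-2}+\beta_0+\beta_1zz'$ is feasible and converges to $M^*$. In both cases, Lemma S2 and strong convexity give

$$\|M-H-\beta_1zz^T\|=o_p(1),\qquad H_{ij}=K(x_i,x_j)+\beta_0 .$$

The labels are independent of the degree parameters, so $\|Hz\|=o_p(1)$. Write $|H|=(H^2)^{1/2}$, and recall that $|\beta_1|=\beta$. Then $W^2$ and $(|H|+\beta zz^T)^2$ differ by $o_p(1)$ in operator norm. For positive semidefinite matrices, $\|P^{1/2}-Q^{1/2}\|_{\rm op}\le\|P-Q\|_{\rm op}^{1/2}$. Hence $W=|H|+\beta zz^T+o_p(1)$ in operator norm.

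Let $\Lambda$ now be the top eigenvalue of $(I-J)|H|(I-J)$. Uniformly over centered unit vectors $f$,

$$\langle f,Wf\rangle\le\langle f,z\rangle^2\beta+(1-\langle f,z\rangle^2)\Lambda+o_p(1).\tag{S8}$$

For (c), note that each row of $H$ is a 1-Lipschitz function of $\log x_j$. Therefore

$$\Lambda\le\|H(I-J)\|_{\rm op}\le|1-\alpha|\,\mathrm{sd}(\log\theta)+o_p(1).$$

The true partition attains $\beta-o_p(1)$. By (S8), the optimal $f$ has $|\langle f,z\rangle|\to1$, and so $L\to0$.

For (b), let $y_i=\pm1$ record the value of $\theta_i$. The range of $H$ lies in the span of $y$ and the constant vector. The partition by $y$ thus attains $\Lambda-o_p(1)$. Moreover,

$$\Lambda+o_p(1)\ge|\langle y,Hy\rangle|=\frac12\log\frac{x_-+x_+}{2\sqrt{x_-x_+}}+o_p(1).$$

The limit on the right is the quantity assumed to exceed $\beta$. By (S8), the optimal $f$ has $\langle f,z\rangle\to0$, and so $L\to1/2$. ∎

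## D Intermediate results

We work under the assumptions of Theorem 3. Let $\mathcal Q_N$ be the space of polynomials in $\xi$ of degree at most $N$. The density of $\xi$ is bounded below on an interval. The inequalities of Nikolskii and Markov therefore give

$$\|P\|_\infty\le CN\|P\|,\qquad\|\partial_xP\|_\infty\le CN^2\|P\|_\infty\qquad(P\in\mathcal Q_N).\tag{S9}$$

### D.1 Low-rank approximation of the degree kernel

The Zolotarev number $Z_j$ is the infimum of

$$\frac{\sup_{[x_-,x_+]}|\varphi|}{\inf_{[-x_+,-x_-]}|\varphi|}$$

over rational functions $\varphi$ whose numerator and denominator have degree at most $j$. Note that $x_-/x_+=r$. We use two facts from Beckermann and Townsend (2017, Corollary 3.2 and Theorem 3.3):

- $\frac14e^{-\gamma j}\le Z_j\le4e^{-\gamma j}$ for $j\ge1$.
- There is a real extremal function with $\varphi(-s)=1/\varphi(s)$ and $|\varphi|\le\sqrt{Z_j}$ on $[x_-,x_+]$.

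**Lemma S6.** *For each $d\ge1$ there is a kernel of rank at most $d$ within $Ce^{-\gamma d}$ of $K$ in max norm. Moreover, $\tau_d\ge c\,d^{-10}e^{-\gamma d}$.*

*Proof.* It suffices to treat large $d$.

For the upper bound, take the extremal function $\varphi=P/Q$ with $j=d-1$. The polynomial $Q(s)Q(y)-P(s)P(y)$ is divisible by $s+y$. So the kernel $(1-\varphi(s)\varphi(y))/(s+y)$ has rank at most $d-1$. Now

$$K(x,y)=K(x_-,y)-\int_{x_-}^x\frac{1-\varphi(s)\varphi(y)}{s+y}\,ds-\int_{x_-}^{x_+}\mathbf 1[s\le x]\,\frac{\varphi(s)\varphi(y)}{s+y}\,ds.$$

The first two terms together have rank at most $d$. The last term is a factorization through $L^2[x_-,x_+]$, with max norm at most $CZ_{d-1}$.

For the lower bound, choose $y_0,\dots,y_d\in[x_-,x_+]$ to maximize

$$\prod_{i<j}\frac{|y_i-y_j|}{y_i+y_j},\qquad\text{and put}\quad \varphi_i(s)=\prod_{j\ne i}\frac{s-y_j}{s+y_j}.$$

By maximality, $|\varphi_i(y_i)|=\sup_{[x_-,x_+]}|\varphi_i|$. Since $\varphi_i(-s)=1/\varphi_i(s)$, it follows that $\varphi_i(y_i)^2\ge Z_d$.

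Cauchy's determinant formula shows that the matrix $B=(1/(y_i+y_j))$ is positive definite, with $(B^{-1})_{ii}=2y_i/\varphi_i(y_i)^2$. Its least eigenvalue is thus at least $1/\operatorname{tr}B^{-1}\ge cZ_d/d$. So every kernel of rank at most $d$ differs from $1/(x+y)$ by at least $cZ_d/d^2$ at some pair of these nodes.

Take $N=d^2$, and project a best rank-$d$ approximation of $K$ onto $\mathcal Q_N\otimes\mathcal Q_N$. This gives a polynomial kernel $P$ of rank at most $d$ with $\|P-K_N\|\le\tau_d+C\xi_0^N$. By (S9) and (S2),

$$\|\partial_xP-\partial_xK\|_\infty\le CN^4(\tau_d+\xi_0^N).$$

But $\partial_xK=-1/(x+y)$, and $\partial_xP$ has rank at most $d$. Hence $Cd^8(\tau_d+\xi_0^{d^2})\ge cZ_d/d^2$, which proves the claim. ∎

### D.2 Restoring the norm constraint

**Lemma S7.** *Fix $C_1$, let $d$ be large, and put $N=d^2$. Suppose that $M'$ has rank at most $d$ and $\|M'-K_N\|\le\tau$, where $\tau_d\le\tau\le C_1e^{-\gamma d}$. Then some $M''\in\mathcal F_d$ satisfies $R_0(M'')\le R_0(M')+C\tau^2/d^3$.*

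*Proof.* Take the singular value decomposition $M'-K_N=\sum_js_j\,\phi_j\otimes\psi_j$. It has at most $3d^2$ terms, and each $s_j\le\tau$. By Markov's inequality, the set $B_1=\{\sum_j\phi_j^2>3d^9\}$ has measure at most $d^{-7}$.

By (S9), every $P\in\mathcal Q_N$ satisfies $\|P\mathbf 1_{B_1^c}\|^2\ge\|P\|^2/2$ for large $d$. For $f\in L^2(\Omega)$, let $P_f\in\mathcal Q_N$ be the least squares fit to $f$ on $B_1^c$. Then $\|P_f\|_\infty\le Cd^2\|f\|$. Define

$$T_1f=f\mathbf 1_{B_1^c}+P_f\mathbf 1_{B_1}.$$

This linear map fixes $\mathcal Q_N$, and it satisfies

$$\|T_1\|_{\rm op}\le2,\qquad\|\mathbf 1_{B_1}T_1\|_{\rm op}\le Cd^{-3/2},\qquad\sum_j(T_1\phi_j)^2\le3d^9.$$

Define $B_2$ and $T_2$ from the $\psi_j$ in the same way, and put

$$M''=(T_1\otimes T_2)M'=K_N+\sum_js_j\,T_1\phi_j\otimes T_2\psi_j.$$

The first expression shows that $M''$ has rank at most $d$. The second gives $\|M''\|_{\max}\le A^2-1+3d^9\tau<A^2$. By (S1), $M''\in\mathcal F_d$.

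The kernels $M''$ and $M'$ agree outside $B=(B_1\times\Omega)\cup(\Omega\times B_2)$. On $B$ we have

$$\|\mathbf 1_B(M''-K)\|\le C\tau d^{-3/2}+C\xi_0^{N}\le C\tau d^{-3/2},$$

where the last step uses $\tau\ge\tau_d$ and Lemma S6. For any kernel $M$, the integrand of $R_0(M)-R_0(K)$ lies between $0$ and $C(M-K)^2$. Therefore

$$R_0(M'')-R_0(M')\le C\|\mathbf 1_B(M''-K)\|^2\le C\tau^2/d^3.\qquad∎$$
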